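# The Approximation Threshold of Steiner Tree with a Limited Number of Steiner Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *node-limited Steiner tree* problem we are given a metric, a set of terminals and an integer $k$. We must connect the terminals at minimum cost using at most $k$ Steiner nodes. For large $k$ this is the ordinary Steiner tree problem, and a minimum spanning tree of the terminals is always a 2-approximation.

We determine the approximability of the node-limited problem. For every $\varepsilon>0$ there is a deterministic polynomial-time $(1+1/e+\varepsilon)$-approximation that respects the limit exactly, and no ratio $1+1/e-\varepsilon$ is possible unless **P** = **NP**. If only $\tau k$ Steiner nodes may be used, for a fixed rational $0<\tau\le1$ and sufficiently large $k$, the threshold is $1+e^{-\tau}$.

The same algorithm gives an asymptotically sharp result for the ordinary problem. Suppose that the terminal spanning tree costs at least $2-\delta$ times the optimum, where $0<\delta\le1/e$. Then we obtain the ratio $1+\delta\ln(1/\delta)+\varepsilon$. Unless **P** = **NP**, the term $\delta\ln(1/\delta)$ is optimal up to a factor $1-o(1)$ as $\delta\to0$.

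Categories and Subject Descriptors: F.2.2 [**Nonnumerical Algorithms and Problems**]

Additional Key Words and Phrases: Steiner tree, approximation thresholds, linear programming, randomized rounding

## 1. INTRODUCTION

Let $(V,c)$ be a finite metric with rational distances, and let $R\subseteq V$ be a set of at least two *terminals*. A *Steiner tree* is a tree on $R\cup Q$ for some set $Q\subseteq V\setminus R$ of *Steiner nodes*. We write $opt$ for the least cost of a Steiner tree, and $opt_k$ for the least cost subject to $|Q|\le k$. The *node-limited Steiner tree* problem asks for a tree attaining $opt_k$, where $k$ is part of the input. It models networks in which every junction away from a terminal needs one of $k$ available devices.

The cost $mst:=opt_0$ of a minimum terminal spanning tree satisfies $mst\le2\,opt\le2\,opt_k$ [Gilbert and Pollak 1968]. For the ordinary problem, the factor 2 was lowered to $11/6$ by Zelikovsky [1993] and eventually to 1.55 by Robins and Zelikovsky [2005]. Byrka et al. [2013] obtained $\ln4+\varepsilon$ by sampling components from a linear program. Recently Li et al. [2026] reached 1.288, and reported a computer-assisted refinement to about 1.2792. The hardness bound $96/95$ of Chlebík and Chlebíková [2008] is far from these values.

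These algorithms work with components that contain a bounded number of terminals. This is a real obstacle when Steiner nodes are limited. One node of large degree is split among many components, and rounding may replace its copies by many different nodes. We know of no earlier ratio below 2 for the node-limited problem in general metrics.

Our lower bounds use two known results.

**THEOREM 1.** [Feige 1998] *For every $\eta>0$, given a set system and an integer $k$, it is **NP**-hard to distinguish whether some $k$ sets cover all elements, or every $k$ sets cover at most a $1-1/e+\eta$ fraction of them.*

**THEOREM 2.** [Trevisan 2001] *There is a constant $c_0$ such that, for all sufficiently large $q$, unweighted set cover with sets of size at most $q$ is **NP**-hard to approximate within $\ln q-c_0\ln\ln q$.*

### 1.1 Our Results and Techniques

Our main result fixes the approximation threshold.

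**THEOREM 3.** *For every $\varepsilon>0$, node-limited Steiner tree has a deterministic polynomial-time $(1+1/e+\varepsilon)$-approximation. Unless **P** = **NP**, it has no polynomial-time $(1+1/e-\varepsilon)$-approximation, even if all distances are 1 or 2.*

We also determine the price of using fewer nodes than the optimum is allowed.

**THEOREM 4.** *Fix a rational $\tau\in(0,1]$ and $\varepsilon>0$. For all $k$ above a constant, one can compute in deterministic polynomial time a Steiner tree with at most $\tau k$ Steiner nodes and cost at most $(1+e^{-\tau}+\varepsilon)\,opt_k$. Unless **P** = **NP**, this is impossible with $1+e^{-\tau}-\varepsilon$.*

The third result concerns the ordinary problem. The bounds of Robins and Zelikovsky are weakest when $mst$ is close to $2\,opt$. Such instances turn out to be easy, and we can say how easy.

**THEOREM 5.** *Let $\alpha(\delta)$ be the infimum of the ratios achievable in polynomial time on ordinary Steiner tree instances with $mst\ge(2-\delta)\,opt$. For $0<\delta\le1/e$,*
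$$\alpha(\delta)\le1+\delta\ln(1/\delta).$$
*If **P** ≠ **NP**, then $\alpha(\delta)\ge1+(1-o(1))\,\delta\ln(1/\delta)$ as $\delta\to0$.*

The upper bound is below 1.288 for $\delta\le0.15$. We do not improve the worst-case ratio of the ordinary problem, and its threshold remains open.

All three upper bounds come from one statement. Put
$$A=A(\tau):=2\tau-1+e^{-\tau},$$
and note that $\tau\le A\le2\tau$.

**THEOREM 6.** *For every rational $\tau>0$ and every $\varepsilon>0$ there are a constant $k_0$ and a deterministic polynomial-time algorithm with the following guarantee. For $k\ge k_0$, it returns a Steiner tree with at most $\tau k$ Steiner nodes and cost at most*
$$(A+\varepsilon)\,opt_k+(1-\tau)\,mst.$$

The algorithm samples trees from a linear program, as in [Byrka et al. 2013]. It stops once the allowance of Steiner nodes is spent, and finishes with edges between terminals.

The closest earlier work is [Li et al. 2026], from which we take four ideas:

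- reducing to a bounded range of distances;
- covering the terminals by trees that contain a root;
- requiring that a set of terminals is either contained in one tree or met by two;
- switching to a spanning tree bound at time one.

With these ideas they prove a warm-up bound of $1+1/e$ for the ordinary problem. That bound is not optimal there. Theorem 3 shows that it is optimal once Steiner nodes are counted. Reaching it requires three new ingredients.

First, our variables correspond to *brushes*, which are trees with boundedly many Steiner nodes but arbitrarily many terminals. A node of large degree can then be paid for essentially once.

Second, we impose the covering constraints only on the clusters formed by Kruskal's algorithm. This makes the exponentially large LP solvable. A short *Moat Lemma* shows that these few constraints suffice.

Third, we give a reduction between distance scales that never uses a Steiner node of the optimum twice.

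### 1.2 Related Work

Limits on the number of Steiner points have been studied in the plane, with exact algorithms for constant $k$ [Georgakopoulos and Papadimitriou 1987; Brazil et al. 2015]. Dvořák et al. [2021] give an approximation scheme for the ordinary problem, parameterized by the number of Steiner nodes of an optimal tree. Their output is not required to respect that number.

For quasi-bipartite graphs, the analysis of Robins and Zelikovsky [2005] already gives a ratio that tends to 1 as $mst/opt\to2$. Theorem 5 applies to all graphs.

Our moats are those of Goemans and Williamson [1995]. The reduction in Section 7.1 follows the pattern of the hardness proof for facility location by Guha and Khuller [1999].

### 1.3 Organization

Section 2 collects basic facts. Section 3 introduces the relaxation, Section 4 rounds it, and Section 5 removes the randomness. These three sections assume a bounded range of distances. Section 6 removes that assumption and proves the upper bounds. Section 7 proves the lower bounds.

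## 2. PRELIMINARIES

Let $n=|R|$ and fix a root $r\in R$. We break ties between edges of equal cost in a fixed order, and let $M$ be the minimum spanning tree of $R$. For $v\in V$, let $t(v)$ be a nearest terminal and put $\lambda(v)=c(v,t(v))$.

A *$z$-cluster* is a component of the graph on $R$ formed by the edges of cost at most $z$. Let $\mathcal C$ be the family of all clusters, over all $z\ge0$, that avoid $r$. This family is laminar, and each of its members induces a subtree of $M$.

**LEMMA 7.** *Let $T$ be a Steiner tree with Steiner nodes $Q$, and let $D\subseteq Q$. The nodes of $D$ can be removed at an extra cost of at most the total cost of the edges of $T$ incident to $D$. In particular, some $m$ nodes can be removed at an extra cost of at most $2m\,c(T)/|Q|$.*

PROOF. Each component of $T[D]$, together with its incident edges, forms a subtree. These subtrees are edge-disjoint. Double each one and shortcut it to a path through its nodes outside $D$. For the second claim, choose the $m$ nodes with the smallest incident cost. □

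For $\rho\ge0$ and a $2\rho$-cluster $S\not\ni r$, the set $U=\{v\in V:c(v,S)\le\rho\}$ is a *moat of radius $\rho$*. It satisfies $U\cap R=S$. Let $y_U$ be the measure of the set of radii at which $U$ is a moat. There are polynomially many moats, and they are easy to compute. We write $\partial U$ for the set of edges with exactly one end in $U$.

**LEMMA 8.**

(a) *Every edge $f$ satisfies $\sum_{U:f\in\partial U}y_U\le c(f)$.*

(b) *If $r\in Y\subseteq R$, all terminals can be joined to $Y$ by edges between terminals of total cost $2\sum_{U:U\cap Y=\emptyset}y_U$. Moreover, $2\sum_Uy_U=mst$.*

PROOF. (a) Let $f=uv$ and $\rho^*=(\lambda(u)+c(f)+\lambda(v))/2$. The triangle inequality gives $\rho^*\ge\lambda(u),\lambda(v)$. For fixed $\rho$, the $\rho$-neighborhoods of distinct $2\rho$-clusters are disjoint.

If $\rho\ge\rho^*$, then $t(u)$ and $t(v)$ lie in one $2\rho$-cluster, whose neighborhood contains both $u$ and $v$. So $f$ crosses no moat of radius $\rho$. For smaller $\rho$, at most one moat contains $u$, and only if $\rho\ge\lambda(u)$. The same holds for $v$. The sum is therefore at most $(\rho^*-\lambda(u))+(\rho^*-\lambda(v))=c(f)$.

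(b) Run Kruskal's algorithm on $R$ with $Y$ contracted. It selects one edge of cost greater than $z$ for each $z$-cluster disjoint from $Y$. Integrate over $z=2\rho$. For $Y=\{r\}$ the result is $mst$. □

## 3. A BRUSH RELAXATION

An instance is *$\Delta$-bounded* if, after scaling, all distances are at most $\Delta$ and distinct terminals are at distance at least 1. In Sections 3–5 the instance is $\Delta$-bounded and scaled in this way, with $\Delta\ge1$ constant. Then
$$opt_k\ge mst/2\ge n/4.$$
Fix a rational $\gamma\in(0,1]$ and put $\ell=\lceil12\Delta/\gamma\rceil$.

A *brush* is a tree $K$ consisting of:

- a *core*, which is a tree on at most $\ell^2$ nodes that contains $r$, with one node designated as the *hub*;
- any number of subtrees of $M$, disjoint from each other and from the core, each joined to the hub by one edge.

Let $s(K)\le\ell^2$ be the number of Steiner nodes of $K$. For $S\in\mathcal C$, put $a(K,S)=2$ if $K$ contains all of $S$, $a(K,S)=0$ if it contains none of $S$, and $a(K,S)=1$ otherwise. Our relaxation is

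$$\begin{aligned}
\min\ &\sum_Kc(K)\,x_K&&\text{(BR)}\\
\text{s.t. }&\sum_Ka(K,S)\,x_K\ge2&&\forall S\in\mathcal C,\\
&\sum_Ks(K)\,x_K\le(1+1/\ell)\,k,\\
&x\ge0.
\end{aligned}$$

Denote its value by $lp$.

### 3.1 Bounding and Solving BR

**LEMMA 9.** *BR is feasible and $lp\le(1+\gamma)\,opt_k$.*

PROOF. Let $Q$ be an inclusion-minimal set of Steiner nodes attaining $opt_k$, and let $T$ be the minimum spanning tree of $R\cup Q$. Every Steiner node of $T$ has degree at least 3, so $|Q|\le n$. By the cycle rule, every edge of $T$ between two terminals belongs to $M$.

Root $T$ at $r$. While some node $v\ne r$ has at least $\ell$ nodes in its current subtree, choose a lowest such node, detach its subtree, and discard the edge above $v$. This detaches at most $2n/\ell$ parts and leaves one part with top node $r$. In each part, the subtrees of the children of the top node have fewer than $\ell$ nodes each. Call these subtrees *branches*.

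Consider a part with top node $v$. Split its branches that contain a Steiner node into *full groups* of $\ell$ branches and one last, possibly empty, group of fewer than $\ell$. For each group form a core with hub $v$. It consists of $v$, the branches of the group with their edges to $v$, and the edge $vr$ if $v\ne r$. It has at most $\ell(\ell-1)+2\le\ell^2$ nodes. The branches without Steiner nodes are subtrees of $M$, and we attach all of them to the last core.

Give each resulting brush weight one. Every terminal lies in some brush. Thus each $S\in\mathcal C$ is contained in one brush or is met by two.

There are at most $|Q|/\ell$ full groups in total. Each creates one extra copy of a hub, so the Steiner nodes are counted at most $(1+1/\ell)k$ times. We added at most $3n/\ell$ edges to $r$, of total cost at most
$$3n\Delta/\ell\le12\Delta\,opt_k/\ell\le\gamma\,opt_k.\qquad\square$$

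**LEMMA 10.** *An optimal solution to BR with polynomial support can be computed in polynomial time.*

PROOF. The dual has variables $\pi_S\ge0$ and $\beta\ge0$, and constraints
$$\sum_{S\in\mathcal C}a(K,S)\,\pi_S-c(K)\le\beta\,s(K)\qquad\text{for every brush }K.$$
It suffices to separate these [Grötschel et al. 1981]. Enumerate the core and the hub, which fixes $s(K)$. We maximize the left-hand side by dynamic programming on $M$, rooted at $r$.

A partial subtree $M'$ consists of a terminal $u$ and the complete subtrees of some of its children. Since clusters are connected in $M$, a cluster that meets $M'$ and avoids $u$ lies inside $M'$. Its reward $a(K,S)\pi_S$ is included in the table value, as are the costs of the edges chosen so far.

The clusters containing $u$ form a chain. For each of them, the state records two flags: whether it has a node of $M'$ that lies in $K$, and whether it has one that does not. Both flags are monotone along the chain, so there are $O(n^2)$ possibilities.

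The state also records whether $u$ is absent from $K$, in the core, or in an attached subtree. In the last case it records whether that subtree already has its edge to the hub. We decide whether to buy the edge from $u$ to the hub when we initialize $M'=\{u\}$.

To add the complete subtree of a child $w$, proceed as follows.

- The edge $uw$ may be bought if both ends lie in attached subtrees and at most one of these has a hub edge. If $uw$ is not bought and $w$ lies in an attached subtree, that subtree must already have its hub edge.
- A cluster containing $w$ but not $u$ is now complete. Its two flags determine $a(K,S)$, and we add its reward.
- For a cluster containing both nodes, we take the disjunction of the corresponding flags.
- A cluster containing $u$ but not $w$ does not meet the subtree of $w$, so its flags are unchanged.

The table has polynomial size, and the best entry at $r$ gives the maximum. □

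Fix such a solution $x$, and discard the brushes whose only terminal is $r$. Each remaining brush costs at least 1. Hence $1\le\sum_Kx_K\le lp=O(n)$.

### 3.2 The Moat Lemma

For a moat $U$ with $S=U\cap R$, define

- $\mu_U$, the total weight of the brushes that meet $S$;
- $\sigma_U$, the total weight of the brushes that contain $S$, and $\bar\sigma_U=\min\{\sigma_U,1\}$;
- $\nu_U$, the total weight of the brushes with exactly one edge in $\partial U$;
- $d_U=\sum_Kx_K\,|E(K)\cap\partial U|$.

Lemma 8(a) gives
$$\sum_Uy_U\,d_U\le lp.\tag{1}$$

The next lemma says that a moat is crossed twice on average, except to the extent that repeated samples will let us remove a single crossing.

**LEMMA 11.** [Moat Lemma] *Every moat $U$ satisfies $\mu_U\ge1$ and $d_U+\bar\sigma_U\nu_U\ge2$.*

PROOF. The constraint for $S$ reads $\mu_U+\sigma_U\ge2$. Since $\sigma_U\le\mu_U$, we get $\mu_U\ge1$, and hence $\mu_U\ge2-\bar\sigma_U$.

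A brush that meets $S$ also contains $r\notin U$, so it has an edge in $\partial U$. If it has exactly one, it contributes $(1+\bar\sigma_U)x_K$ to $d_U+\bar\sigma_U\nu_U$. Otherwise it contributes at least $2x_K$. Therefore
$$d_U+\bar\sigma_U\nu_U\ge(1+\bar\sigma_U)\,\mu_U\ge(1+\bar\sigma_U)(2-\bar\sigma_U)\ge2.\qquad\square$$

## 4. RANDOMIZED ROUNDING

Let $N=\lceil\tau\sum_Kx_K\rceil$. The algorithm is shown in Figure 1.

> (1) Sample $K_1,\dots,K_N$ independently. Each sample equals $K$ with probability $\tau x_K/N$, and is the trivial brush $\{r\}$ with the remaining probability.
>
> (2) Call a moat $U$ *redundant for $i$* if $K_i$ has exactly one edge in $\partial U$ and some $K_j$ with $j<i$ contains $U\cap R$. Delete from $K_i$ the nodes of all moats that are redundant for $i$.
>
> (3) Let $Y$ be the set of terminals in the sampled brushes. Join all other terminals to $Y$ using Lemma 8(b), and return a spanning tree of the union.

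Fig. 1. Rounding BR.

Let $P_U$ be the number of indices for which $U$ is redundant, and define
$$Z=\sum_ic(K_i)-\sum_Uy_UP_U+2\sum_{U:U\cap Y=\emptyset}y_U,\qquad s=\sum_is(K_i).$$

**LEMMA 12.** *The algorithm returns a Steiner tree with at most $s$ Steiner nodes and cost at most $Z$.*

PROOF. Consider the path in $K_i$ from a surviving node to $r$. Both ends lie outside every moat that is redundant for $i$. Entering such a moat would require two crossing edges, so the whole path survives.

A terminal of $Y$ survives in the first brush that contains it. Thus the pruned brushes form a connected graph containing $Y$.

For each moat $U$ redundant for $i$, the edge of $K_i$ in $\partial U$ is deleted. By Lemma 8(a), the deleted edges of $K_i$ cost at least the sum of $y_U$ over these moats. Step (3) costs the last term of $Z$ and adds no Steiner nodes. □

**LEMMA 13.** $E[Z]\le A\cdot lp+(1-\tau)\,mst$.

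PROOF. Put $\theta=(1-\tau/N)^N$ and $g=\tau-1+\theta$. Then $\theta\le e^{-\tau}$, and $g\ge0$ by Bernoulli's inequality.

The sampled brushes have expected total cost $\tau\cdot lp$. Since $\mu_U\ge1$,
$$\Pr[U\cap Y=\emptyset]=(1-\tau\mu_U/N)^N\le\theta.$$

The function $\sigma\mapsto1-(1-\tau\sigma/N)^{i-1}$ is concave and nondecreasing on $[0,N/\tau]$, and it vanishes at 0. By independence,
$$\begin{aligned}
E[P_U]&=\sum_{i=1}^N\frac{\tau\nu_U}N\Big(1-\Big(1-\frac{\tau\sigma_U}N\Big)^{i-1}\Big)\\
&\ge\bar\sigma_U\nu_U\sum_{i=1}^N\frac\tau N\Big(1-\Big(1-\frac\tau N\Big)^{i-1}\Big)=g\,\bar\sigma_U\nu_U.
\end{aligned}$$

By the Moat Lemma, this is at least $g(2-d_U)$. Using (1) and $2\sum_Uy_U=mst$, we conclude that
$$\begin{aligned}
E[Z]&\le\tau\,lp+g\sum_Uy_U(d_U-2)+\theta\,mst\\
&\le(\tau+g)\,lp+(\theta-g)\,mst\\
&=(2\tau-1+\theta)\,lp+(1-\tau)\,mst.\qquad\square
\end{aligned}$$

## 5. DERANDOMIZATION

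We now control the cost and the number of Steiner nodes together. Put
$$A_\gamma=(1+\gamma)A+\gamma,\qquad\kappa=\lceil2(3\tau+2)\ell^5/\tau\rceil.$$

**LEMMA 14.** *For a $\Delta$-bounded instance with $k\ge\kappa$, one can compute in deterministic polynomial time a Steiner tree with at most $(1+\gamma)\tau k$ Steiner nodes and cost at most $A_\gamma\,opt_k+(1-\tau)\,mst$.*

PROOF. Let $\bar s=E[s]$, so that $\bar s\le(1+1/\ell)\tau k$. The samples are independent and $s(K_i)\le\ell^2$. Hence $\operatorname{Var}[s]\le\ell^2\bar s\le2\tau\ell^2k$. Define
$$\Psi=Z+mst\cdot\frac{(s-\bar s)^2}{2\tau\ell^3k}.$$
Lemma 13 gives
$$E[\Psi]\le A\cdot lp+(1-\tau)\,mst+mst/\ell.\tag{2}$$

After any prefix of the samples has been fixed, the conditional expectation of $\Psi$ can be computed in polynomial time. For $Z$ we use the formulas in the proof of Lemma 13, and for $s$ we use its conditional mean and variance. Fixing the samples one at a time, we find an outcome in which $\Psi$ is at most the right-hand side of (2).

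We have $Z\le\Psi$, $lp\le(1+\gamma)\,opt_k$ and $mst/\ell\le\gamma\,opt_k$. This proves the cost bound.

Since $A\le2\tau$ and $lp\le2\,mst$, the right-hand side of (2) is at most $(3\tau+2)\,mst$. Also $Z\ge0$ by Lemma 12. Therefore
$$(s-\bar s)^2\le2\tau(3\tau+2)\ell^3k\le(\tau k/\ell)^2.$$
It follows that $s\le(1+2/\ell)\tau k\le(1+\gamma)\tau k$. □

## 6. GENERAL METRICS

### 6.1 Separating the Scales

The subproblems below are essentially those of Li et al. [2026]. The new point is part (c), which divides the Steiner nodes of the optimum among them.

**LEMMA 15.** *Fix an integer $h\ge3$ and let $\Delta=h^h$. One can compute in polynomial time $h$ families, each consisting of fewer than $n$ instances $I_1,I_2,\dots$ that are $\Delta$-bounded, with the following properties.*

(a) *Steiner trees for the members of a family can be combined into a Steiner tree for $R$. Its cost and its number of Steiner nodes are at most the respective sums.*

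(b) *In every family, $\sum_imst(I_i)=mst$.*

(c) *For every $k$, some family admits integers $k_i\ge0$ with $\sum_ik_i\le k$ and*
$$\sum_iopt_{k_i}(I_i)\le\Big(1+\frac2h\Big)\Big(\frac h{h-2}\Big)^2opt_k.$$

PROOF. There is one family for each shift $b\in\{0,\dots,h-1\}$. Put $z_j=h^{b+hj}$ for $j\in\mathbb Z$. For every $z_{j+1}$-cluster $C$ that is not a $z_j$-cluster, define an instance $I(j,C)$ as follows.

Delete the terminals outside $C$, and contract each $z_j$-cluster inside $C$ to one terminal. Take shortest-path distances and cap them at $z_{j+1}$. Distinct terminals are then more than $z_j$ apart, so the instance is $\Delta$-bounded. Laminarity shows that there are fewer than $n$ instances.

(a) Take a Steiner tree for $I(j,C)$ and delete its edges of cost $z_{j+1}$. Since $C$ is a $z_{j+1}$-cluster, we can reconnect the terminals with at most as many edges between terminals, each of cost at most $z_{j+1}$.

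Expand the other edges into shortest paths. By the triangle inequality, their interior nodes can be taken to be contracted clusters, so no Steiner node is added. By induction on $j$, the union of all these edge sets connects every $z_j$-cluster, and hence connects $R$.

(b) Part (a) gives $mst\le\sum_imst(I_i)$. Conversely, the edges of $M$ inside $C$ with cost in $(z_j,z_{j+1}]$ span the terminals of $I(j,C)$. These edge sets are disjoint.

(c) We proceed in three steps.

*Removing nodes near a threshold.* Call a Steiner node $v$ *critical* if $z_j/h<\lambda(v)\le z_j$ for some $j$. Each Steiner node is critical for exactly one shift. By Lemma 7, for some shift we can remove all critical nodes from an optimal tree and obtain a tree $T$ with $c(T)\le(1+2/h)\,opt_k$.

Let $Q$ be the set of Steiner nodes of $T$. Each $v\in Q$ has a *level* $j$, defined by
$$z_j<\lambda(v)\le z_{j+1}/h.$$
For a $z_{j+1}$-cluster $C$, let $Q(j,C)$ consist of the nodes $v\in Q$ of level $j$ with $t(v)\in C$. These sets partition $Q$.

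*Removing edges between subproblems.* Call an edge *clean* if it joins two terminals, or if both its ends lie in one set $C\cup Q(j,C)$. In particular, every edge $v\,t(v)$ with $v\in Q$ is clean.

Consider an edge $uv$ of $T$ that is not clean. Let $u\in Q(j,C)$ be a Steiner end of lowest level. There are two cases.

- If $v$ has a higher level, then $c(uv)\ge\lambda(v)-\lambda(u)>(1-1/h)z_{j+1}$.
- Otherwise $t(v)\notin C$ and $\lambda(v)\le z_{j+1}/h$. Then $c(uv)\ge c(t(u),t(v))-2z_{j+1}/h>(1-2/h)z_{j+1}$.

In both cases $c(uv)\ge(h-2)\lambda(u)$. Replace $uv$ by the path $u,t(u),v$, which is longer by a factor of at most $h/(h-2)$. If the edge $t(u)\,v$ is not clean, apply the same step to it. All resulting edges are clean.

Consequently, a minimum spanning tree $F$ of the graph of clean edges on $R\cup Q$ costs at most $(h/(h-2))^2\,c(T)$.

*Splitting $F$.* For a $z_{j+1}$-cluster $C$, let $W(j,C)$ consist of $C$ and all $v\in Q$ of level at most $j$ with $t(v)\in C$. This set is connected by clean edges of cost at most $z_{j+1}$.

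A clean edge leaving $W(j,C)$ starts at a terminal. It ends at a terminal outside $C$ or at a Steiner node of higher level, so it costs more than $z_{j+1}$. Hence $F$ induces a spanning tree on $W(j,C)$.

In this tree, contract the sets $W(j-1,C')$ for all $z_j$-clusters $C'\subseteq C$. A clean edge at a Steiner node of level below $j$ lies inside one of these sets. The remaining edges therefore form a Steiner tree for $I(j,C)$ with Steiner nodes $Q(j,C)$.

Different instances receive disjoint sets of edges of $F$. Taking the limit $|Q(j,C)|$ for $I(j,C)$ proves the claim. □

### 6.2 The Upper Bounds

PROOF OF THEOREM 6. Fix a small $\gamma$, and choose $h$ so that the factor in Lemma 15(c) is at most $1+\gamma$. Let $\kappa$ be as in Section 5 and put $k_0=\lceil(\kappa+1)/(\gamma\tau)\rceil$. We may assume $k\le\max\{k_0,|V|\}$.

For every instance of every family and every limit $k'\le k$, compute a candidate tree. Use enumeration if $k'<\kappa$, and Lemma 14 otherwise. In each family, use the knapsack dynamic program to select one candidate per instance. We minimize the total cost subject to using at most $(1+\gamma)\tau k+\kappa$ Steiner nodes in total. Combine the cheapest selection by Lemma 15(a).

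To bound its cost, consider the family and the limits $k_i$ from Lemma 15(c). Write $o_i=opt_{k_i}(I_i)$ and $m_i=mst(I_i)$. If $k_i\ge\kappa$, take the candidate for $k_i$. It costs at most $A_\gamma o_i+(1-\tau)m_i$. We claim that the remaining, *small*, instances satisfy the same bound in total.

Suppose that $\tau\ge1$. Solve all small instances exactly. Since $m_i\le2o_i$,
$$Ao_i+(1-\tau)m_i\ge(1+e^{-\tau})\,o_i\ge o_i.$$

Suppose that $\tau<1$. Order the small instances with $k_i>0$ by decreasing $(m_i-o_i)/k_i$. Solve exactly the shortest prefix that holds at least a $\tau$ fraction of their total limit, and use spanning trees for the rest. This exceeds that fraction by fewer than $\kappa$ nodes. It costs at most $\sum_i(\tau o_i+(1-\tau)m_i)$, summed over the small instances, and $\tau\le A$.

In both cases the selection respects the node bound of the dynamic program. By Lemma 15(b) and (c), it costs at most
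$$(1+\gamma)A_\gamma\,opt_k+(1-\tau)\,mst.$$

If the combined tree has more than $\tau k$ Steiner nodes, we must remove at most $\gamma\tau k+\kappa+1\le2\gamma\tau k$ of them. By Lemma 7, this increases the cost by a factor of at most $1+4\gamma$. Since $mst\le2\,opt_k$, the total error is $O(\gamma)\,opt_k$, where the constant depends only on $\tau$. A sufficiently small $\gamma$ proves the theorem. □

The three upper bounds now follow.

- For Theorem 3, take $\tau=1$, and enumerate the sets of Steiner nodes when $k<k_0$.
- For Theorem 4, use $mst\le2\,opt_k$ and $A+2(1-\tau)=1+e^{-\tau}$.
- For Theorem 5, take $k=\max\{k_0,|V|\}$, so that $opt_k=opt$. For $\tau\ge1$ and $mst\ge(2-\delta)\,opt$, the ratio is at most $1+e^{-\tau}+(\tau-1)\delta+\varepsilon$. Let $\tau$ approach $\ln(1/\delta)$.

## 7. LOWER BOUNDS

### 7.1 The Node-Limited Problem

We prove the lower bound of Theorem 4. The case $\tau=1$ gives that of Theorem 3.

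Suppose that some algorithm achieves the ratio $1+e^{-\tau}-\varepsilon$ for all $k$ above a constant. Take an instance from Theorem 1. Smaller values of $k$ can be handled by enumeration.

Replace every element by the same number of copies, so that there are $n\ge4k/\varepsilon$ copies in total. These are the terminals, and the sets are the available Steiner nodes. A set is at distance 1 from every other set and from the copies of its elements. All other distances are 2.

Assume that $k$ sets cover all elements. Then $opt_k\le n+k-1$. Let $Q$ be the set of Steiner nodes returned by the algorithm, and let $u$ be the number of terminals that $Q$ does not cover.

Root the returned tree at a terminal and count the edges from the other terminals to their parents. This shows that the tree costs at least $n+u-2$. Therefore
$$u\le(e^{-\tau}-\varepsilon)n+2k\le(e^{-\tau}-\varepsilon/2)\,n.$$

Add $k-|Q|\ge(1-\tau)k$ sets greedily. Each covers at least a $1/k$ fraction of the elements that are still uncovered. The final uncovered fraction is at most
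$$(e^{-\tau}-\varepsilon/2)\,e^{-(1-\tau)}\le\frac1e-\frac\varepsilon{2e}.$$
This distinguishes the two cases of Theorem 1 for $\eta=\varepsilon/6$. □

### 7.2 The Ordinary Problem

We prove the lower bound of Theorem 5. Representing each set by a star would give only half of the claimed term. We recover the other half by placing extra terminals along the edges that connect the stars.

Let $\delta$ be small, and put $m=\lceil1/\delta\rceil+2$ and $q=\lfloor m/\ln m\rfloor$. Suppose that a polynomial-time algorithm has ratio $1+\xi$ on instances with $mst\ge(2-\delta)\,opt$.

Take a set cover instance with sets of size at most $q$, and let $p$ be its optimum. We may assume that $p$ is known, by trying all values. We may also assume that $p>2m$, since otherwise enumeration solves the instance. Build the following graph and take its metric closure.

- Every element is a terminal. Every set is a non-terminal *set node*, joined to its elements by edges of cost 1.
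- There are $p-1$ *groups* of $m$ further terminals each.
- For every group and every pair of set nodes, there is a private *connector* between the two set nodes. It is a path of $m+1$ edges, each of cost $1/(m+1)$. Its $i$-th interior node is joined to the $i$-th terminal of the group by an edge of cost 1.

Let $n$ be the total number of terminals. Order the sets of an optimal cover, and join consecutive sets by connectors, using each group once. Attaching every terminal by one unit edge gives
$$opt\le n+p-1\le p\,(q+m+1).\tag{3}$$

Conversely, expand any solution into a tree $T$ of the graph, without increasing its cost. Suppose that $T-R$ has $j$ components. No two terminals are adjacent, so $T$ has $n+j-1$ unit edges. A component with $i\ge1$ set nodes contains at least $i-1$ complete connectors. Hence
$$c(T)\ge n-1+(\text{number of set nodes in }T).\tag{4}$$
The set nodes in $T$ form a cover.

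We next verify the promise. Any two terminals are at distance at least 2. A group terminal is at distance at least $2+1/(m+1)$ from every other terminal. Rooting the terminal spanning tree at an element gives
$$mst\ge2(n-1)+(p-1)\frac m{m+1}.$$
Together with (3) and $p-1\ge2m$, this yields
$$2\,opt-mst\le2+(p-1)\Big(1+\frac1{m+1}\Big)\le(p-1)\Big(1+\frac2m\Big).$$
By (4), $opt\ge n-1\ge(p-1)m$. Thus
$$2-\frac{mst}{opt}\le\frac{m+2}{m^2}\le\frac1{m-2}\le\delta,$$
so the algorithm applies.

By (3) and (4), its tree yields a cover of size at most
$$(1+\xi)(n+p-1)-(n-1)\le p\,\big(1+\xi(q+m+1)\big).$$
Unless **P** = **NP**, Theorem 2 forces $1+\xi(q+m+1)\ge\ln q-c_0\ln\ln q$. Since $q=o(m)$ and $\ln q=(1-o(1))\ln m$, we obtain
$$\xi\ge(1-o(1))\frac{\ln m}m=(1-o(1))\,\delta\ln(1/\delta).\qquad\square$$

Our proof uses the fact that all Steiner nodes count equally toward the limit. In Lemma 9, each extra copy of a hub is charged to $\ell$ other Steiner nodes. We leave open whether the threshold remains $1+1/e$ when Steiner nodes have arbitrary weights and their total weight is limited.
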